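# Entitlement without Envy in Matching under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When merits are uncertain, a lottery over matchings can be fair to individuals in two senses. It can give each individual the chances she would have if merits were revealed and Gale–Shapley were run. Or it can ensure that individuals with similar merit distributions hardly envy each other, as in preference-informed individual fairness (PIIF). We ask whether one lottery can do both. In general, no more than $2/3$ of the entitlements can be honored without envy between individuals whose merit distributions are identical. Our main result is that a constant fraction can always be honored, in markets of any size. For independent individuals, some lottery gives everyone half of every entitlement and satisfies PIIF exactly, for all standard distances between merit distributions at once. One extra seat per resource removes the loss entirely. With $b$ seats per resource the fraction is $b/(b+1)$, which is optimal once a seat can be offered on two different terms. For arbitrarily correlated merits, a third of every entitlement is compatible with envy-freeness among exchangeable individuals.

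## 1 Introduction

Platforms that match students to schools or applicants to jobs never observe merit. They observe features, from which a model or an expert infers a posterior distribution over merits. Singh et al. (2021) proposed that this uncertainty is the real basis of individual fairness (Dwork et al., 2012): similar features yield similar posteriors, and this is why they call for similar treatment.

Devic et al. (2023) carried the proposal over to two-sided markets. There, an individual's *entitlement* is her probability of receiving one of her top $k$ choices when merits are drawn from the posterior and individual-proposing Gale–Shapley is run. A lottery is *$\phi$-fair* if it delivers a $\phi$ fraction of every entitlement. They contrast this notion with PIIF (Kim et al., 2020), which limits envy between similar individuals, and they show that a PIIF lottery can fall short of the entitlements. This leaves a question about the original motivation. Can a principal who honors entitlements still treat similar individuals similarly?

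An example of Karni et al. (2022) shows the difficulty. Ann and Bea have identical files, and both like job $A$ best. Ann's second choice is job $B$. There she would displace Cat, who would then apply to $A$ and beat everyone. If Ann turns out to be better than Bea at $A$, she gets $A$. If Bea turns out to be better, then Ann moves to $B$ and Cat takes $A$ from Bea. So Ann gets $A$ half of the time, and Bea never does. No other 1-fair lottery repairs this, because Ann and Cat are together entitled to all of $A$ and $B$.

Identical individuals can thus have entitlements whose ratio is unbounded, and it is not clear that a constant fraction of them can survive the removal of envy. The uniform lottery is envy-free but guarantees only $\phi=1/n$. The known envy-free variants of Gale–Shapley guarantee no positive $\phi$, even for five individuals (Appendix A).

**Contributions.** We show that the conflict between the two notions costs a constant factor, whatever the size of the market.

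- If different individuals' merits are independent, some $\frac12$-fair lottery satisfies PIIF exactly, with similarity measured by the distance between posteriors (Theorem 1). Up to an arbitrarily small loss in $\phi$, it can be sampled in polynomial time (Theorem 3).
- For an arbitrary joint merit distribution, some $\frac13$-fair lottery has no envy between exchangeable individuals (Theorem 2).
- Neither constant can be raised above $\frac23$ (Proposition 7).
- With $b$ seats per resource, the constant $\frac12$ becomes $\frac b{b+1}$. With one extra seat per resource, it becomes $1$ (Theorem 4). Both statements extend to matching with contracts, where they are tight (Proposition 13).

A special case concerns two classical mechanisms. In every house allocation problem, some exactly envy-free lottery gives each agent at least half of each of her top-$k$ probabilities under random serial dictatorship. Probabilistic serial guarantees only an $O(1/\log n)$ fraction.

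Our lotteries post random admission cutoffs that are common to all individuals. The cutoffs must be low enough for everyone's entitlement, but high enough that no resource is flooded. We obtain them from a single sampled market by adding seats to the resources one after another, recording each resource's cutoff just before its own seat is added. This bounds the demand for every prefix of the order in which seats were added. A suitable random order then bounds the demand for every resource.

## 2 Preliminaries

### 2.1 The Setting and Entitlements

We use the model of Devic et al. (2023). The set $\mathcal X$ of individuals and the set $\mathcal Y$ of resources both have size $n$. Individual $x$ has a strict ranking $\succ_x$ of $\mathcal Y$, and $T_{x,k}$ denotes the set of her top $k$ resources. Her merits form a row $v_x=(v_{x,y})_y$ of a real matrix $V$, which is drawn from a known distribution $\Gamma$. With probability 1, no two individuals have equal merit for the same resource.

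We call the individuals *independent* if $\Gamma=\prod_x\Gamma_x$, where $\Gamma_x$ is the distribution of the row $v_x$. The entries within a row may still be arbitrarily correlated.

A *lottery* is a doubly stochastic matrix $P=(p_{x,y})$. Every lottery can be implemented by a distribution over matchings (Birkhoff, 1946). We write $P_x$ for row $x$, and $P_x(S)=\sum_{y\in S}p_{x,y}$. The *entitlement* $\ell_{x,k}$ is the probability that individual-proposing Gale–Shapley, run on $V\sim\Gamma$, gives $x$ a resource in $T_{x,k}$.

**Definition 1** (Devic et al., 2023). $P$ is *$\phi$-fair* if $P_x(T_{x,k})\ge\phi\cdot\ell_{x,k}$ for all $x$ and $k$.

### 2.2 Similar Treatment

The *envy* of $x$ towards $x'$ is
$$\mathrm{envy}_P(x,x')=\max_k\big(P_{x'}(T_{x,k})-P_x(T_{x,k})\big).$$
It is zero exactly when $x$ weakly prefers $P_x$ to $P_{x'}$ under every utility function consistent with her ranking. Our first requirement concerns individuals whom the posterior cannot tell apart.

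**Definition 2.** Individuals $x$ and $x'$ are *twins* if swapping rows $x$ and $x'$ of $V$ preserves $\Gamma$. Their rankings may differ. $P$ is *envy-free among twins* if $\mathrm{envy}_P(x,x')=0$ for all twins $x,x'$.

Being twins is an equivalence relation, because the permutations preserving $\Gamma$ form a group. Independent individuals are twins exactly when $\Gamma_x=\Gamma_{x'}$.

For independent individuals, we constrain all pairs. A *divergence* is a measure $D$ of discrepancy between distributions that cannot increase when both are passed through the same randomized map. Total variation, relative entropy and max-divergence are examples. The following is PIIF with the similarity measure $D(\Gamma_x,\Gamma_{x'})$.

**Definition 3.** $P$ is *posterior-PIIF* if for all $x,x'$ there is a distribution $p$ on $\mathcal Y$ such that

1. $D(p,P_{x'})\le D(\Gamma_x,\Gamma_{x'})$ for every divergence $D$, and
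2. $P_x(T_{x,k})\ge p(T_{x,k})$ for every $k$.

Taking $D$ to be total variation gives $\mathrm{envy}_P(x,x')\le d_{\mathrm{TV}}(\Gamma_x,\Gamma_{x'})$. In particular, a posterior-PIIF lottery is envy-free among twins.

### 2.3 Both Notions via Cutoffs

A *cutoff vector* is a vector $c\in[-\infty,\infty]^{\mathcal Y}$. An individual with merit row $w$ *clears* resource $y$ if $w_y>c_y$. She *demands* her favorite resource among those she clears, if there is one.

**Definition 4.** For independent individuals, $Q=(q_{x,y})$ is a *cutoff matrix* if there is a random cutoff vector $\tau$, always having some coordinate equal to $-\infty$, such that
$$q_{x,y}=\mathbb P[\,x\text{ with row }w_x\text{ demands }y\text{ at }\tau\,]\qquad\text{for all }x,y.$$
Here $w_x\sim\Gamma_x$ is independent of $\tau$. A *cutoff lottery* is a doubly stochastic cutoff matrix.

Rows of a cutoff matrix sum to 1, and mixtures of cutoff matrices are cutoff matrices. Let $F_x(t)=\mathbb P[w_{x,y}\le t_y\text{ for all }y]$ be the joint CDF of $\Gamma_x$, for $t\in[-\infty,\infty]^{\mathcal Y}$.

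**Proposition 5.** *Every cutoff matrix $Q$ is posterior-PIIF and satisfies $\mathrm{envy}_Q(x,x')\le\sup_t\big(F_x(t)-F_{x'}(t)\big)$. In particular, $x$ does not envy $x'$ if $\Gamma_x$ stochastically dominates $\Gamma_{x'}$.*

*Proof.* Consider the randomized map that takes a row $w$, draws $\tau$, and returns the demand of $x'$ with row $w$. It sends $\Gamma_{x'}$ to $Q_{x'}$. Let $p$ be the image of $\Gamma_x$, so that the first condition of Definition 3 holds. Both $p$ and $Q_x$ describe a choice from the set of resources cleared by $w_x$. Since $Q_x$ describes the favorite choice of $x$, the second condition holds too.

For the envy bound, fix $T=T_{x,k}$, and let $t$ equal $\tau$ on $T$ and $+\infty$ elsewhere. Then $Q_x(T)=1-\mathbb E[F_x(t)]$ and $Q_{x'}(T)\le1-\mathbb E[F_{x'}(t)]$. ∎

Entitlements also have a description by cutoffs, which we need for varying populations and capacities. A *market* $R$ is a finite set of individuals, each with a ranking and a merit row, without ties in merit. We identify a matrix $V$ with its market, and write $V_{-x}$ for that market without $x$.

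Let $K\in\mathbb Z_{\ge0}^{\mathcal Y}$ be a vector of capacities. In the algorithm of Gale and Shapley (1962), unassigned individuals propose one at a time in order of preference. A resource $y$ holding $K_y+1$ proposals rejects the one of lowest merit. Let $M(R,K)$ be the resulting assignment. Let $c_y(R,K)$ be the highest merit rejected by $y$, or $-\infty$ if $y$ rejects nobody. A cutoff vector is *feasible* for $(R,K)$ if each $y$ is demanded by at most $K_y$ individuals.

The following facts are standard (cf. Balinski and Sönmez, 1999; Azevedo and Leshno, 2016).

**Proposition 6.**

*(a) At $c(R,K)$, every individual demands exactly her assignment in $M(R,K)$.*

*(b) $c(R,K)$ is the coordinatewise smallest feasible cutoff vector for $(R,K)$.*

*(c) $c(R,K)$ weakly decreases when individuals are removed or capacities are raised.*

*(d) If $1\le|R|\le\sum_yK_y$, then everyone is assigned, and some $c_y(R,K)$ equals $-\infty$.*

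*Proof.* (a) An individual was rejected by every resource she prefers to her assignment, so she clears none of them. After its first rejection, a resource stays full, and every merit it holds exceeds every merit it has rejected. So she clears her own assignment.

(b) Feasibility follows from (a). Let $c$ be feasible, and suppose that some individual is rejected by a resource that she clears at $c$. Consider the first such rejection, say at $y$. All $K_y+1$ individuals then proposing to $y$ clear $y$ at $c$. They were rejected earlier by all resources they prefer, so they clear none of those. Hence all of them demand $y$ at $c$, a contradiction.

(c) Both changes preserve feasibility, so (b) applies.

(d) An individual rejected everywhere would leave all seats filled by the other $|R|-1$ individuals, which is impossible. The last proposal therefore causes no rejection. It goes to a resource with a free seat, which has never rejected anyone. ∎

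## 3 Discussion and Related Work

### 3.1 Similarity and Independence

A common objection to individual fairness is that someone has to supply the similarity metric. In Definition 3, the metric comes from the posteriors, which the principal already needs in order to define entitlements.

Independence is appropriate when a fixed model scores each file separately. It also covers school choice with single or multiple tie-breaking. Without independence, equal marginal distributions do not make two individuals equally deserving, since one may beat the other with probability close to 1. This is why Definition 2 uses the joint distribution.

### 3.2 What the Guarantees Cover

Both notions of fairness constrain only the marginal assignment probabilities. We use cutoffs to define these marginals, and draw the final matching from a Birkhoff decomposition. That matching respects all capacities, but we do not claim that it is stable. Like Devic et al. (2023), we take the rankings as given and do not study incentives.

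### 3.3 Related Work

The closest work is that of Karni et al. (2022). They show, by the example in Section 1, that Gale–Shapley on sampled priorities violates PIIF. Our Proposition 7 replicates the envious individual in their example and draws a conclusion about all $\phi$-fair lotteries. Their algorithms combine PIIF with approximate stability when all distances are 0 or 1 and resources are indifferent among similar individuals. Kesten and Ünver (2015) give a related fractional version of Gale–Shapley.

Shen et al. (2023) study a single uncertain priority order shared by all resources. They show that two notions of envy-freeness are incompatible there. They combine one of them with a baseline in which the individual in position $k$ gets her $k$-th choice. That baseline is weaker than $\ell_{x,k}$, since it ignores that others may want different resources. To our knowledge, no earlier work combines exact envy-freeness with a constant fraction of the Gale–Shapley entitlements.

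#### 3.3.1 Additional Related Work

**Random Assignment.** Probabilistic serial is envy-free, while random serial dictatorship is not (Bogomolnaia and Moulin, 2001). The two converge when the set of objects is fixed and the number of copies grows (Che and Kojima, 2010). Connor et al. (2026) show that random serial dictatorship is envy-free up to a factor of $\sqrt2$. By the example in Section 1, no such factor exists for Gale–Shapley. We instead keep envy-freeness exact and approximate the entitlements, with bounds that do not depend on the number of objects.

**Prices and Cutoffs from Samples.** Hsu et al. (2016) show that generic minimal Walrasian prices cause over-demand of at most one unit per good, and that prices generalize to fresh samples when supplies are large. The cutoffs $c(R,K)$ are the ordinal analogue of minimal prices. Kannan et al. (2015) compute differentially private cutoffs for large schools. Gonczarowski et al. (2023) describe an individual's options under Gale–Shapley through the market without her. These ideas informed our construction.

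**Techniques.** Lemma 8 is a rejection-chain argument in the style of McVitie and Wilson (1971). Exchanging one sample point for a fresh copy is the standard device of algorithmic stability (Bousquet and Elisseeff, 2002). Section 4.4 uses the approachability argument of Blackwell (1956). The ingredient that we believe to be new is the staggering of cutoffs in Section 4.1.

## 4 Technical Results

We begin by showing that some loss is unavoidable.

**Proposition 7.** *For every $n\ge3$, there is an instance with independent individuals in which every $\phi$-fair lottery that is envy-free among twins has $\phi\le\frac{2n-2}{3n-4}$. This bound tends to $\frac23$.*

*Proof.* Let $N=n-1$. The resources are $A,B,H_1,\dots,H_{N-1}$. There are $N$ twins $x_0,\dots,x_{N-1}$, all of whose merits are independent and uniform on $[0,1]$. The last individual $u$ has merit $2$ for $A$ and $-1$ for everything else. The rankings begin as follows:
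$$x_0:\ A\succ B,\qquad x_i:\ A\succ H_i\quad(i\ge1),\qquad u:\ B\succ A.$$
With probability $1/N$, individual $x_0$ is the best twin at $A$. Then she gets $A$, and $u$ gets $B$. Otherwise, $x_0$ displaces $u$ from $B$, and $u$ gets $A$. In both cases, each $x_i$ with $i\ge1$ gets $H_i$. Hence $\ell_{x_0,1}=1/N$ and $\ell_{x_0,2}=\ell_{u,2}=1$.

Envy-freeness and $\phi$-fairness give $p_{x_i,A}\ge p_{x_0,A}\ge\phi/N$ for all $i\ge1$. Summing columns $A$ and $B$ yields $2\ge2\phi+(N-1)\phi/N$, which rearranges to the claim. ∎

For the positive results, Proposition 5 suggests sampling a market, reading off cutoffs, and applying them to fresh merits. The most direct way of doing so fails. Suppose that each cutoff is the merit of the individual matched to the resource. Let all merits be i.i.d., let all first choices be distinct, and let $n-1$ individuals have the same second choice $y$. Each of them falls below her own earlier draw at her first choice with probability $1/2$, and independently clears $y$ with probability $1/2$. The expected demand for $y$ is then at least $(n-1)/4$.

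Section 4.1 constructs cutoffs that avoid such overflow. Sections 4.2 and 4.3 apply them to independent and to correlated merits, and Section 4.4 makes the construction efficient.

### 4.1 Staggered Cutoffs

Our starting point is that one more seat at $y$ shields the cutoff of $y$ from one more individual, wherever she applies. Let $e_y$ be the unit vector of resource $y$, and let $R+z$ denote a market obtained from $R$ by adding an individual $z$.

**Lemma 8.** *For all $R$, $z$, $K$ and $y$, we have $c_y(R+z,K+e_y)\le c_y(R,K)$.*

*Proof.* We maintain a cutoff vector $c$ that is feasible for $(R+z,K+e_a)$ for some resource $a$. The vector $c(R,K)$ has this property, and we start from it.

Suppose that $c$ is not feasible for $(R+z,K+e_y)$. Then $a\ne y$, and exactly $K_a+1$ individuals demand $a$. Raise $c_a$ to the lowest of their merits for $a$. The individual with that merit now demands another resource or nothing, and no other demand changes. So the property is maintained.

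Each step strictly raises a cutoff to one of finitely many merit values, so the process ends. The final vector is feasible for $(R+z,K+e_y)$, and its coordinate $y$ was never changed. Proposition 6(b) completes the proof. ∎

We will compute cutoffs in one market and apply them to an individual from another. The next definition says how close the two markets must be. Let $\mathbf 1$ be the all-ones vector, and let $s$ be a positive integer.

**Definition 9.** Let $V'$ be a merit matrix in which $x$ has row $w$. A market $R$ *tracks $x$ in $V'$ with slack $s$* if the following hold for all capacities $K\ge\mathbf 1$ and all resources $y$:

- **(T1)** If $M(V',K)$ assigns $y$ to $x$, then $w_y>c_y(R,K)$.
- **(T2)** $c_y(V',K+s\,e_y)\le c_y(R,K)$.

Now fix an order $\sigma=(y_1,\dots,y_n)$ of the resources. Let $S_j=\{y_1,\dots,y_j\}$, and let
$$K^j=\mathbf 1+s\,(e_{y_1}+\dots+e_{y_j})\qquad(0\le j\le n).$$
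The *staggered cutoffs* $\tau^\sigma(R)$ of a market $R$ are defined by
$$\tau^\sigma_{y_i}(R)=c_{y_i}(R,K^{i-1})\qquad(1\le i\le n).$$
Each coordinate comes from a different run of Gale–Shapley. Compared with the run with capacities $K^j$, the staggered cutoffs are high inside $S_j$ and low outside it. Both effects reduce the demand for $S_j$, and they hold for all $j$ at once.

**Lemma 10.** *Suppose that $R$ tracks $x$ in $V'$ with slack $s$. Then $x$, with her row $w$ from $V'$, demands some resource $y^*$ at $\tau^\sigma(R)$, and:*

*(a) she weakly prefers $y^*$ to her assignment in $M(V',\mathbf 1)$;*

*(b) for every $j$, if $y^*\in S_j$, then her assignment in $M(V',K^j)$ lies in $S_j$.*

*Proof.* Write $\tau=\tau^\sigma(R)$. Let $m_j$ be the assignment of $x$ in $M(V',K^j)$, which exists by Proposition 6(d). We first show that
$$m_j\notin S_j\quad\Longrightarrow\quad x\text{ clears }m_j\text{ at }\tau.\tag{1}$$
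Indeed, if $m_j=y_i$ with $i>j$, then (T1) and Proposition 6(c) give
$$w_{y_i}>c_{y_i}(R,K^j)\ge c_{y_i}(R,K^{i-1})=\tau_{y_i}.$$
Since $S_0$ is empty, the case $j=0$ of (1) shows that $y^*$ exists and proves (a).

For (b), let $y^*=y_i$ with $i\le j$. By (T2) and Proposition 6(c),
$$w_{y_i}>\tau_{y_i}=c_{y_i}(R,K^{i-1})\ge c_{y_i}(V',K^i)\ge c_{y_i}(V',K^j).$$
So $x$ clears $y^*$ at $c(V',K^j)$, and Proposition 6(a) gives $m_j\succeq_xy^*$. If $m_j$ were outside $S_j$, then (1) would give $y^*\succeq_xm_j$. This would force $m_j=y^*\in S_j$, a contradiction. ∎

We call the column sum $L_y=\sum_xq_{x,y}$ of a matrix $Q$ the *load* of $y$. The next lemma turns the statement about prefixes into a bound on every load.

**Lemma 11.** *Suppose that for each individual $x$ we have a random pair $(V^x,R^x)$, where $V^x\sim\Gamma$ and $R^x$ almost surely tracks $x$ in $V^x$ with slack $s$. Let $q^\sigma_{x,y}$ be the probability that $x$, with her row from $V^x$, demands $y$ at $\tau^\sigma(R^x)$. Let $L^\sigma_y$ be the loads of the matrix $Q^\sigma=(q^\sigma_{x,y})$. Then:*

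*(a) The rows of $Q^\sigma$ sum to 1, and $Q^\sigma_x(T_{x,k})\ge\ell_{x,k}$ for all $x,k$.*

*(b) If $\pi\in\mathbb R_{\ge0}^{\mathcal Y}$ is non-increasing along $\sigma$, then $\sum_y\pi_y(L^\sigma_y-1-s)\le0$.*

*(c) For some distribution over orders, all loads of $Q=\mathbb E_\sigma[Q^\sigma]$ are at most $1+s$.*

*Proof.* Part (a) follows from Lemma 10(a), because $V^x\sim\Gamma$.

For (b), Lemma 10(b) gives
$$\sum_{y\in S_j}L^\sigma_y\le\sum_x\mathbb P\big[M(V^x,K^j)\text{ assigns }x\text{ to }S_j\big].$$
Every $V^x$ has distribution $\Gamma$. The right-hand side is therefore the expected number of individuals assigned to $S_j$ in $M(V,K^j)$, for a single $V\sim\Gamma$. This number is at most the total capacity $(1+s)j$ of $S_j$. Setting $\pi_{y_{n+1}}=0$ and summing by parts, we get
$$\sum_y\pi_y(L^\sigma_y-1-s)=\sum_{j=1}^n\underbrace{(\pi_{y_j}-\pi_{y_{j+1}})}_{\ge0}\ \underbrace{\sum_{y\in S_j}(L^\sigma_y-1-s)}_{\le0}\ \le\ 0.$$

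For (c), consider the finite zero-sum game in which the minimizer picks $\sigma$, the maximizer picks $y$, and the payoff is $L^\sigma_y-1-s$. Against any mixed strategy $\pi$ of the maximizer, sorting the resources by decreasing $\pi_y$ gives payoff at most 0, by (b). By the minimax theorem, one distribution over orders gives payoff at most 0 against every $y$. ∎

It remains to turn $Q$ into a lottery. If the rows of $Q$ sum to 1 and its loads are at most $1/\alpha$ for some $\alpha\in(0,1)$, define
$$p_{x,y}=\alpha\,q_{x,y}+\frac{1-\alpha L_y}{n}.\tag{2}$$
The entries are non-negative, and each column sums to 1. Each row sums to 1 because $\sum_yL_y=n$. The second term does not depend on $x$, so it creates no envy.

If $Q$ is a cutoff matrix, then $P$ is a cutoff lottery. To see this, use the cutoffs of $Q$ with probability $\alpha$. For each $y$, with probability $(1-\alpha L_y)/n$, use the vector that is $-\infty$ at $y$ and $+\infty$ elsewhere.

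### 4.2 Independent Individuals

**Theorem 1.** *For independent individuals with arbitrary rankings and posteriors, there is a $\frac12$-fair cutoff lottery. In particular, there is a $\frac12$-fair lottery that is posterior-PIIF.*

*Proof.* Draw $V\sim\Gamma$, and independently draw a fresh row $w_x\sim\Gamma_x$ for each $x$. Let $V^x$ be $V$ with row $x$ replaced by $w_x$. By independence, $V^x\sim\Gamma$. Let $R^x=V$ for every $x$. We verify that $V$ tracks $x$ in $V^x$ with slack 1, using that both markets consist of $V_{-x}$ and one more individual.

For (T1), suppose that $M(V^x,K)$ assigns $y$ to $x$. By Proposition 6(a), the vector $c(V^x,K)$ is feasible for $(V_{-x},K-e_y)$, and $x$ clears $y$ at it. Lemma 8 and Proposition 6(b) give
$$c_y(V,K)\le c_y(V_{-x},K-e_y)\le c_y(V^x,K)<w_{x,y}.$$
For (T2), Lemma 8 and Proposition 6(c) give
$$c_y(V^x,K+e_y)\le c_y(V_{-x},K)\le c_y(V,K).$$

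Lemma 11 now yields a random order $\sigma$ and a matrix $Q$ with loads at most 2 and $Q_x(T_{x,k})\ge\ell_{x,k}$ for all $x,k$. The cutoffs $\tau^\sigma(V)$ are the same for all individuals and are independent of the fresh rows. Hence $Q$ is a cutoff matrix. (Some cutoff is $-\infty$, because $\tau^\sigma(V)\le c(V,\mathbf 1)$ and Proposition 6(d) applies.) Applying (2) with $\alpha=\frac12$ and then Proposition 5 completes the proof. ∎

Theorem 1 also helps a principal who maximizes utility with the linear program of Devic et al. (2023). He may add the linear constraints
$$P_x(T_{x,k})\ge P_{x'}(T_{x,k})-d_{\mathrm{TV}}(\Gamma_x,\Gamma_{x'})\qquad\text{for all }x,x',k,$$
and the program remains feasible whenever $\phi\le\frac12$.

### 4.3 Correlated Merits

Under correlation, replacing a row by an independent copy changes the distribution of the market. Instead, we let each individual borrow the row of a random twin. This alters two individuals, and so costs a second extra seat.

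**Theorem 2.** *For all rankings and every merit distribution $\Gamma$, there is a $\frac13$-fair lottery that is envy-free among twins.*

*Proof.* Draw $V\sim\Gamma$. For an individual $x$, independently draw $z$ uniformly from the twin class of $x$, which includes $x$ herself. Let $V^x$ be $V$ with the merit rows of $x$ and $z$ swapped, and all rankings unchanged. Then $V^x\sim\Gamma$, and $x$ has row $v_z$ in $V^x$. Let $R^x=V_{-z}$.

We verify that $R^x$ tracks $x$ in $V^x$ with slack 2. Let $U$ be the market $V$ without $x$ and $z$. Each of $V_{-z}$ and $V^x_{-x}$ consists of $U$ and at most one more individual. The market $V^x$ consists of $U$ and at most two more.

For (T1), suppose that $M(V^x,K)$ assigns $y$ to $x$. As before, $c(V^x,K)$ is feasible for $(V^x_{-x},K-e_y)$. Lemma 8 and Proposition 6 give
$$c_y(V_{-z},K)\le c_y(U,K-e_y)\le c_y(V^x_{-x},K-e_y)\le c_y(V^x,K)<v_{z,y}.$$
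For (T2), at most two applications of Lemma 8, together with Proposition 6(c), give
$$c_y(V^x,K+2e_y)\le c_y(U,K)\le c_y(V_{-z},K).$$

Lemma 11 yields a random order $\sigma$ and a matrix $Q$ that meets all entitlements and has loads at most 3. Under $Q$, individual $x$ receives her favorite element of the random set
$$\{y:\ v_{z,y}>\tau^\sigma_y(V_{-z})\}.$$
The distribution of this set depends on $x$ only through her twin class. Twins thus choose from identically distributed sets, so neither envies the other. Applying (2) with $\alpha=\frac13$ completes the proof. ∎

### 4.4 Using Samples

The minimax argument ranges over $n!$ orders, and the entitlements may be hard to compute. The following algorithm for independent individuals avoids both obstacles. It needs to sample from each $\Gamma_x$ and to evaluate each $F_x$.

Fix $\epsilon\in(0,1)$, let $m=\lceil n^4/\epsilon^2\rceil$, and let $Z^0=0\in\mathbb R^{\mathcal Y}$. The vector $Z^t$ will record the accumulated excess loads.

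1. For $t=1,\dots,m$:
   - Let $\sigma_t$ sort the resources by decreasing $Z^{t-1}_y$.
   - Draw a new $V\sim\Gamma$, and compute $\tau^{\sigma_t}(V)$ with $s=1$.
   - Compute the cutoff matrix $Q^t$ of this fixed vector, and its load vector $L^t$.
   - Set $Z^t=Z^{t-1}+L^t-2\cdot\mathbf 1$.
2. Let $\bar Q=\frac1m\sum_tQ^t$ and $\delta=\frac1m\max(0,\max_yZ^m_y)$.
3. Apply (2) to $\bar Q$ with $\alpha=\frac{1-\epsilon}{2+\delta}$, obtaining $P$.
4. Output a matching drawn from a Birkhoff decomposition of $P$.

**Theorem 3.** *The algorithm uses a number of samples, CDF evaluations and arithmetic operations polynomial in $n$ and $1/\epsilon$. Its assignment probabilities, taken over all of its randomness, are $\frac{1-\epsilon}2$-fair and exactly posterior-PIIF.*

*Proof.* Each round runs Gale–Shapley $n$ times. It also evaluates $n^2$ CDF values, one for each $Q^t_x(T_{x,k})$, as in the proof of Proposition 5.

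The loads of $\bar Q$ are $2+Z^m_y/m\le2+\delta$. So $P$ is a cutoff lottery in every execution, and the second term of (2) is at least $\epsilon/n$. The overall assignment probabilities $\mathbb E[P]$ are a mixture of cutoff lotteries, and hence posterior-PIIF.

For fairness, we first bound $\delta$. Write $Z_+$ for the coordinatewise positive part of $Z$, and let $u^t=L^t-2\cdot\mathbf 1$. In the Euclidean norm,
$$\|Z^t_+\|^2\le\|Z^{t-1}_++u^t\|^2=\|Z^{t-1}_+\|^2+2\langle Z^{t-1}_+,u^t\rangle+\|u^t\|^2.$$
Conditioned on the earlier rounds, $Q^t$ has expectation $Q^{\sigma_t}$, the matrix of Lemma 11 for the pairs in the proof of Theorem 1. By Lemma 11(b) with $\pi=Z^{t-1}_+$, the inner product has conditional expectation at most 0. Since $L^t\ge0$ and $\sum_yL^t_y=n$, we have $\|u^t\|^2=\|L^t\|^2\le n^2$. Therefore $\mathbb E\|Z^m_+\|^2\le mn^2$, which gives $\mathbb E[\delta]\le n/\sqrt m\le\epsilon/n$.

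By Lemma 11(a), $\mathbb E[\bar Q_x(T_{x,k})]\ge\ell_{x,k}$. Using $\frac1{2+\delta}\ge\frac12-\frac\delta4$ and $\bar Q_x(T_{x,k})\le1$, we conclude that
$$\mathbb E[P_x(T_{x,k})]\ \ge\ (1-\epsilon)\left(\frac{\ell_{x,k}}2-\frac{\mathbb E[\delta]}4\right)+\frac\epsilon n\ \ge\ \frac{1-\epsilon}2\cdot\ell_{x,k}.\qquad∎$$

## 5 Extensions

**Beyond Single Seats.** Suppose that there are any number of resources, and that $y$ has $b_y\ge1$ seats, with $\sum_yb_y\ge n$. An outside option can be modeled as a resource with $n$ seats. Entitlements are defined by Gale–Shapley with these capacities. A lottery now has row sums 1 and loads at most $b_y$. Every such matrix is a mixture of assignments that respect the capacities.

**Theorem 4.** *Let $b=\min_yb_y$. For independent individuals:*

*(a) There is a $\frac b{b+1}$-fair cutoff lottery.*

*(b) If each resource may use $b_y+1$ seats, there is a cutoff lottery that meets all of the original entitlements in full.*

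*For arbitrary $\Gamma$, the same statements hold for lotteries that are envy-free among twins, with $\frac b{b+2}$ in (a) and $b_y+2$ in (b).*

*Proof.* Start the staggering from $K^0=(b_y)_y$ instead of $\mathbf 1$. Conditions (T1) and (T2) were verified for all $K\ge\mathbf 1$, so Lemma 10 holds with $K^0$ in place of $\mathbf 1$. In Lemma 11, the total capacity of $S_j$ becomes $\sum_{y\in S_j}(b_y+s)$, and the payoff becomes $L^\sigma_y-b_y-s$. We obtain a matrix $Q$ that meets all entitlements and has loads $L_y\le b_y+s$. Here $s=1$ for independent individuals and $s=2$ in general. This proves (b).

For (a), let $\alpha=\frac b{b+s}$, so that $\alpha L_y\le b_y$. Let $\rho$ be the distribution on resources proportional to $b_y-\alpha L_y$, and replace (2) by $p_{x,y}=\alpha q_{x,y}+(1-\alpha)\rho_y$. Since $\sum_y(b_y-\alpha L_y)\ge(1-\alpha)n$, the load of $y$ under $P$ is at most $b_y$. ∎

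In school choice, a student's merit is her integer priority class plus a uniform tie-breaker from $[0,1]$. The tie-breaker is drawn either once per student or once per student and school, so the students are independent. With no priorities and a single tie-breaker, Gale–Shapley is random serial dictatorship. Theorem 4 and Proposition 5 therefore give the following.

**Corollary 12.** *Fix a school choice instance with single or multiple tie-breaking. With one extra seat per school, there is a lottery with two properties:*

1. *For every student, it stochastically dominates her Gale–Shapley lottery in the original instance.*
2. *No student envies a student whose priority class is weakly lower at every school.*

*In house allocation with at least $b$ copies of each object and no extra copies, some envy-free lottery gives every agent at least $\frac b{b+1}$ of each of her top-$k$ probabilities under random serial dictatorship.*

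**Beyond Single Contracts.** A seat can often be offered on several terms, such as admission with or without funding (Hatfield and Milgrom, 2005). Let each resource offer a finite, non-empty set of *contracts*. Individuals rank all contracts and have a merit for each, with no ties among the merits at one resource. In Gale–Shapley, individuals propose contracts, and a resource compares all of its proposals by merit. Entitlements and envy refer to top-$k$ sets of contracts.

There is still one cutoff per resource. An individual clears a contract if her merit for it exceeds the cutoff of its resource, and she demands her favorite cleared contract. The proofs of Theorems 1, 2 and 4 then apply with three changes of reading:

- "Demands $y$" and "is assigned $y$" refer to a contract of $y$, and $w_y$ refers to the merit for that contract.
- In Lemma 8, the displaced individual may move to another contract of the same resource. This affects neither the invariant nor termination.
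- When leftover capacity at $y$ is handed out, each individual takes her favorite contract of $y$.

In this setting, our bounds for independent individuals are optimal for every $b$, even if only envy between twins is forbidden.

**Proposition 13.** *Let $b\ge1$ and $N>b$. There is an instance with contracts, independent individuals and $\min_yb_y=b$ in which every $\phi$-fair lottery that is envy-free among twins has*
$$\phi\le\frac b{b+1-1/N}.$$
*Meeting all entitlements without envy among twins requires load at least $b+1-1/N$ on a resource with $b$ seats.*

*Proof.* Resource $A$ has $b$ seats and two contracts, $A^+$ (funded) and $A^-$ (unfunded). Resource $H$ has $N-1$ seats and one contract. All merits are independent.

There are $b-1$ individuals who rank $A^+$ first and whose merits are uniform on $[2,3]$. There are also $N$ twins, whose merits are uniform on $[0,1]$ for $A^+$ and $H$, and uniform on $[1,2]$ for $A^-$. Twin $x_0$ has the ranking $A^+\succ A^-\succ H$. The other twins have the ranking $A^+\succ H\succ A^-$.

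Under Gale–Shapley, the first $b-1$ individuals always get $A^+$. Twin $x_0$ gets $A^+$ with probability $1/N$, and otherwise takes the last seat of $A$ with contract $A^-$. So each of these $b$ individuals must receive a seat of $A$ with probability at least $\phi$. By envy-freeness, each of the other $N-1$ twins must receive $A^+$ with probability at least $\phi/N$. The load of $A$ is thus at least $\phi\,(b+1-1/N)$, which proves both claims. ∎

## 6 Future Work

Without contracts, we have not determined the optimal constants. For one-to-one matching, the optimum lies in $[\frac12,\frac23]$ for independent individuals and in $[\frac13,\frac23]$ in general. By Proposition 13, any improvement on $\frac12$ must use the fact that each resource is offered on only one set of terms.

For correlated merits, Theorem 2 protects only exact twins. It would be useful to have a guarantee that degrades gradually when swapping two individuals changes $\Gamma$ slightly.

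Finally, our cutoffs depend on all reported rankings, so individuals may be able to influence them. Whether a strategyproof mechanism can be envy-free among twins while honoring a constant fraction of the entitlements is left open by our work.

## A Examples in Which Known Envy-Free Procedures Lose the Entitlements

**Fractional Gale–Shapley can give $\phi=0$.** Take five resources $A,B,C,D,E$ and five individuals, each with the same merit for all resources. Twins $x_1,\dots,x_4$ have independent merits uniform on $[1,2]$, and $u$ has merit 0. The rankings begin as follows:
$$x_1:A\succ B,\qquad x_2:A\succ C,\qquad x_3:D\succ B,\qquad x_4:D\succ E,\qquad u:B.$$
With probability $1/4$, twin $x_1$ beats $x_2$ and twin $x_3$ beats $x_4$. In that event $u$ gets $B$, so $\ell_{u,1}\ge1/4$.

The fractional procedures of Kesten and Ünver (2015) and Karni et al. (2022) treat the twins as one priority class above $u$. So does the Cycle Elimination algorithm of Shen et al. (2023). All of them split $A$ evenly between $x_1$ and $x_2$, and split $D$ evenly between $x_3$ and $x_4$. The remaining halves of $x_1$ and $x_3$ then fill $B$. Thus $u$ receives $B$ with probability 0, and the outcome is not $\phi$-fair for any $\phi>0$.

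**Probabilistic serial loses a logarithmic factor even when all individuals are twins.** Let $d\ge3$ and $n=d^2+1$. Every individual has a single merit for all resources, and these merits are i.i.d. and continuous. Gale–Shapley is then random serial dictatorship, which we describe by independent uniform arrival times in $[0,1]$.

There are $d$ special resources and $d^2-d+1$ ordinary ones. Individual $x$ ranks the special resources first. The others form $d$ groups of size $d$. Group $j$ ranks special resource $j$ first, then the ordinary resources, and then the other special resources.

If no member of group $j$ arrives before $x$, then at most $d^2-d$ individuals precede her. The ordinary resources have not run out, so special resource $j$ is still free. Given that $x$ arrives at a time $t\le\frac{\ln d}{2d}$, the probability that no member of group $j$ precedes her is $(1-t)^d\ge e^{-2td}\ge1/d$. These events are independent across groups, so
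$$\ell_{x,d}\ge\Big(1-\frac1e\Big)\frac{\ln d}{2d}.$$

Under probabilistic serial, everyone consumes her favorite remaining resource at unit speed. Each special resource is gone by time $1/d$, so $x$ receives a special resource with probability at most $1/d$. Probabilistic serial is therefore $\phi$-fair on this instance only for $\phi=O(1/\log n)$.
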